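# A Short Proof of the Strong Representation for LAD Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\hat\beta$ be a least absolute deviation (LAD) estimate in a linear model with a non-random design and a fixed number of parameters, and let $d_n^2$ be the largest leverage. Suppose that the errors are i.i.d. with median zero, and that near zero they have a density which is positive and Hölder continuous of order $1/2$ at that point. Babu (1989) showed that if $d_n(\log n)^{1/2}\to0$, then the standardized estimate has an almost sure Bahadur representation with remainder $O(d_n^{1/2}(\log n)^{3/4})$. We give a short, self-contained proof of this theorem. It locates the estimate by applying the subgradient inequality at one lattice point, and needs no uniform approximation, no preliminary rate of convergence and no count of zero residuals. The same conclusion is obtained when independence is replaced by $\varphi$-mixing with summable coefficients.

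## 1. Introduction

Suppose that we observe

$$
y_i=z_i\beta+e_i,\qquad i=1,\dots,n, \tag{1}
$$

where the $z_i$ are known row vectors of a fixed length $p$, the parameter $\beta\in\mathbb R^p$ is unknown, and the errors $e_i$ are i.i.d. with median zero. An LAD estimate is any value of $\beta$ at which $\sum|y_i-z_i\beta|$ is smallest. In the location model it is a sample median, which Bahadur (1966) approximated almost surely by an average of the signs of the errors. Babu (1989) carried this representation over to (1), with a single condition on the size of the leverages. Related results were later obtained by Rao and Zhao (1992) for the stochastic order of the remainder of convex M-estimates, by He and Shao (1996), whose almost sure rates are sharp under suitable design conditions, and by Wu (2007) for dependent errors.

Babu's proof has three main parts. A second uniform approximation, for the criterion itself, gives a preliminary rate for the estimate. A count of the zero residuals shows that the score nearly vanishes at the estimate. The central part linearizes the score uniformly over a ball; since the score is discontinuous, this needs both a bound at the points of a grid and a bound on the oscillation between them. Uniform bounds on the score also underlie the work of He and Shao and of Wu.

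Convexity is known to shorten such arguments. Pollard (1991) and Hjort and Pollard (1993) examine the criterion on a small sphere centred at the linear approximation, and so dispense with the preliminary rate and the estimating equation. The remainder they obtain is $o_P(1)$. The work closest to ours is that of Niemiro (1992), who obtains almost sure rates for convex criteria based on i.i.d. observations. He first extends a subgradient approximation from a grid to a whole ball by means of a triangulation, and then considers radial derivatives on a sphere. Thus these proofs still pass from pointwise to uniform approximation.

Our observation is that this passage can be left out. We keep the sphere, which is due to the authors just named. But we take a lattice point close to the sphere, in the direction of the estimate, and write down the subgradient inequality *at the lattice point itself*. The rounding then affects only a linear function, and the behaviour of the score between lattice points never enters. Testing a solution against the values of a monotone map at other points is a familiar device in the theory of monotone operators (see Minty 1962). The probability theory that remains is one exponential bound for a sum of bounded variables.

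The theorem is stated in Sect. 2 and proved in Sect. 3. In Sect. 4 the same proof is applied to $\varphi$-mixing errors.

## 2. Main Result

We write $W'$ for the transpose of $W$, $\|\cdot\|$ for the Euclidean norm and $I(\cdot)$ for an indicator. Assume that $S_n=\sum_{i=1}^n z_i'z_i$ is nonsingular for all large $n$, and put

$$
x_i=x_{in}=S_n^{-1/2}z_i',\qquad d_n=\max_{i\le n}\|x_i\|,\qquad r_n=d_n^{1/2}(\log n)^{3/4}.
$$

The $x_i$ are column vectors, and their dependence on $n$ is suppressed. They satisfy

$$
\sum_{i=1}^n x_ix_i'=I_p,\qquad \sum_{i=1}^n\|x_i\|^2=p,\qquad d_n\ge (p/n)^{1/2}. \tag{2}
$$

If $\beta$ is the true parameter, then $\hat\beta$ is an LAD estimate exactly when $\hat b=S_n^{1/2}(\hat\beta-\beta)$ minimizes

$$
L_n(b)=\sum_{i=1}^n|e_i-x_i'b|,\qquad b\in\mathbb R^p .
$$

The common distribution function $F$ of the errors is subject to Babu's condition:

**(F)** $F(0)=1/2$, and $F$ has a derivative $f$ near $0$ with $f(0)>0$ and $|f(y)-f(0)|\le c|y|^{1/2}$ for some constant $c$.

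Under (F) we have $P(e_i=0)=0$. By the mean value theorem, for all sufficiently small $|y|$,

$$
|F(y)-\tfrac12-f(0)y|\le c|y|^{3/2}\qquad\text{and}\qquad |F(y)-\tfrac12|\le 2f(0)|y|. \tag{3}
$$

**Theorem 1** (Babu 1989). *Let the $e_i$ be i.i.d., let (F) hold, and let $d_n(\log n)^{1/2}\to0$. There is a constant $C$, depending only on $p$, $f(0)$ and $c$, such that with probability 1, for all large $n$, every minimizer $\hat b$ of $L_n$ satisfies*

$$
\Big\|2f(0)\hat b-\sum_{i=1}^n x_i\operatorname{sign}e_i\Big\|\le C\,d_n^{1/2}(\log n)^{3/4}. \tag{4}
$$

In terms of the model (1) this reads as follows.

**Corollary.** *Under the same conditions, any choice of LAD estimates satisfies, with probability 1,*

$$
2f(0)S_n^{1/2}(\hat\beta-\beta)=S_n^{-1/2}\sum_{i=1}^n z_i'\operatorname{sign}e_i+O\big(d_n^{1/2}(\log n)^{3/4}\big).
$$

For the sample median we have $d_n=n^{-1/2}$, and the remainder in $\hat\beta-\beta$ is $O(n^{-3/4}(\log n)^{3/4})$.

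## 3. Proof of Theorem 1

We use two lemmas. The first is deterministic, and it replaces all three parts of the earlier proof except the bound at grid points. Recall that $g(b)$ is a subgradient of $L$ at $b$ if $L(a)-L(b)\ge g(b)'(a-b)$ for all $a$.

**Lemma 1.** *Let $L$ be a convex function on $\mathbb R^p$ with a subgradient $g(b)$ at each $b$. Let $T\in\mathbb R^p$ and $\varepsilon>0$. Suppose that every point at distance $3\varepsilon$ from $T$ lies within $\varepsilon$ of some point $b$ for which*

$$
\|g(b)-(b-T)\|\le\varepsilon. \tag{5}
$$

*Then every minimizer $\hat b$ of $L$ satisfies $\|\hat b-T\|\le20\varepsilon$.*

*Proof.* Write $\hat b=T+\rho u$ with $\rho\ge0$ and $\|u\|=1$. Choose $b$ within $\varepsilon$ of $T+3\varepsilon u$ so that (5) holds. Then $\|b-T\|\le4\varepsilon$ and $\|g(b)-3\varepsilon u\|\le2\varepsilon$. The latter gives $g(b)'u\ge\varepsilon$ and $\|g(b)\|\le5\varepsilon$. Therefore

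$$
0\ge L(\hat b)-L(b)\ge g(b)'(\hat b-b)=\rho\,g(b)'u-g(b)'(b-T)\ge\rho\varepsilon-20\varepsilon^2. \qquad\square
$$

The second lemma is the usual Bernstein estimate, whose proof we include for completeness.

**Lemma 2.** *Let $\eta_i$ be a function of $e_i$ with $E\eta_i=0$, $|\eta_i|\le1$ and $E|\eta_i|\le v$ for $i=1,\dots,n$, where $n\ge2$ and $v\ge d_n^2\log n$. Then, with $A=(p+3)p^{1/2}$,*

$$
P\Big(\Big\|\sum_{i=1}^n x_i\eta_i\Big\|>A(v\log n)^{1/2}\Big)\le2p\,n^{-p-2}. \tag{6}
$$

*Proof.* Let $w$ be one of the $2p$ signed coordinate vectors, and put $a_i=w'x_i$ and $t=(v^{-1}\log n)^{1/2}$. Then $|ta_i|\le1$, and $\sum a_i^2=1$ by (2). From independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$
E\exp\Big(t\sum_{i=1}^n a_i\eta_i\Big)\le\prod_{i=1}^n(1+t^2a_i^2v)\le e^{t^2v}=n .
$$

By Markov's inequality, $\sum a_i\eta_i$ exceeds $(p+3)t^{-1}\log n=(p+3)(v\log n)^{1/2}$ with probability at most $n^{-p-2}$. Summing over $w$ gives (6). $\square$

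*Proof of Theorem 1.* Put $h_n=d_n(\log n)^{1/2}$, so that $h_n\to0$ and $r_n=(h_n\log n)^{1/2}$. We take $n$ large throughout. Define

$$
g(b)=\frac1{f(0)}\sum_{i=1}^n x_i\big(I(e_i\le x_i'b)-\tfrac12\big),\qquad T=-g(0).
$$

Since $2I(e\le s)-1$ is a subgradient of $s\mapsto|e-s|$ at every $s$, the vector $g(b)$ is a subgradient of $L_n/(2f(0))$ at every $b$. Also $2f(0)T=\sum x_i\operatorname{sign}e_i$ with probability 1. So we have to show that $\|\hat b-T\|=O(r_n)$.

Let $B=1+A/f(0)$. Lemma 2, with $\eta_i=\frac12-I(e_i\le0)$ and $v=1$, shows that

$$
\|T\|\le(B-1)(\log n)^{1/2} \tag{7}
$$

except with probability at most $2pn^{-p-2}$.

Next fix a non-random $b$ with $\|b\|\le B(\log n)^{1/2}$, and let $\xi_i=I(e_i\le x_i'b)-I(e_i\le0)$. By (2),

$$
f(0)\big(g(b)-(b-T)\big)=\sum_{i=1}^n x_i(\xi_i-E\xi_i)+\sum_{i=1}^n x_i\big(F(x_i'b)-\tfrac12-f(0)x_i'b\big).
$$

As $|x_i'b|\le Bh_n\to0$, we may use (3). The second sum has norm at most

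$$
c\|b\|^{3/2}\sum_{i=1}^n\|x_i\|^{5/2}\le cpB^{3/2}r_n .
$$

For the first sum, note that $\xi_i$ is an indicator or the negative of one. Hence $|\xi_i-E\xi_i|\le1$ and

$$
E|\xi_i-E\xi_i|\le2|F(x_i'b)-\tfrac12|\le4f(0)Bh_n .
$$

Lemma 2 applies with $v=4f(0)Bh_n$, which exceeds $h_n^2$ for large $n$, and bounds the first sum by $2A(f(0)B)^{1/2}r_n$. Thus there is a constant $K\ge1$, depending only on $p$, $f(0)$ and $c$, such that

$$
\|g(b)-(b-T)\|\le Kr_n \tag{8}
$$

except with probability at most $2pn^{-p-2}$. How large $n$ must be does not depend on $b$.

The lattice $n^{-1/2}\mathbb Z^p$ has $O(n^p)$ points in the ball $\|b\|\le B(\log n)^{1/2}$. By the Borel–Cantelli lemma, with probability 1, for all large $n$, (7) holds and (8) holds at all these points.

Now take $\varepsilon=Kr_n$, which is $o((\log n)^{1/2})$. By (2), a point at distance $3\varepsilon$ from $T$ has a lattice point $b$ within $(p/n)^{1/2}\le d_n\le\varepsilon$ of it. By (7), $\|b\|\le\|T\|+4\varepsilon\le B(\log n)^{1/2}$, so $b$ satisfies (8). Lemma 1 gives $\|\hat b-T\|\le20Kr_n$ for every minimizer $\hat b$. This is (4) with $C=40f(0)K$. $\square$

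## 4. Dependent Residuals

The sequence $\{e_i\}$ is said to be $\varphi$-mixing, with coefficients $\varphi_l\to0$, if

$$
|P(G\cap H)-P(G)P(H)|\le\varphi_lP(G)
$$

for all $j,l\ge1$, $G\in\sigma(e_1,\dots,e_j)$ and $H\in\sigma(e_{j+l},e_{j+l+1},\dots)$. Let $\zeta$ be a function of $e_{j+l}$ with $|\zeta|\le M$. The definition gives $|E(\zeta\mid e_1,\dots,e_j)-E\zeta|\le2M\varphi_l$ almost surely. Hence, for any integrable function $X$ of $e_1,\dots,e_j$,

$$
|\operatorname{cov}(X,\zeta)|\le2M\varphi_l\,E|X| \tag{9}
$$

(see also Billingsley 1968, Sect. 20).

**Theorem 2.** *Let $\{e_i\}$ be $\varphi$-mixing with $\Phi=1+\sum_{l\ge1}\varphi_l<\infty$. Suppose that the $e_i$ have a common distribution function satisfying (F), and that $d_n(\log n)^{1/2}\to0$. Then the conclusion of Theorem 1 holds, with $C$ depending also on $\Phi$.*

This contains Theorems 2 and 3 of Babu (1989). Those results assume strict stationarity, at least $\sum\varphi_l^{1/2}<\infty$, polynomial decay of $d_n$, and a condition on the $(p+1)$-dimensional distributions that limits the number of zero residuals. We do not treat strongly mixing errors, which are the subject of his Theorem 4.

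Independence was used in Sect. 3 only to prove Lemma 2, and the value of $A$ played no role. Theorem 2 therefore follows from the next lemma. Samson (2000) gives Bernstein type inequalities under $\sum\varphi_l^{1/2}<\infty$. For the present variables we can argue directly, by the standard device of telescoping a covariance (see, for instance, Rio 2000).

**Lemma 3.** *If $\{e_i\}$ is $\varphi$-mixing with $\Phi<\infty$, then Lemma 2 holds with $A=8\Phi(p+3)p^{1/2}$.*

*Proof.* Take $a_i$ as before, and put $t=(8\Phi)^{-1}(v^{-1}\log n)^{1/2}$ and $\lambda_i=ta_i$. Then $|\lambda_i|\le1/(8\Phi)$ and $\sum\lambda_i^2=t^2$. Let $W_0=1$ and

$$
W_i=\exp\Big(\sum_{j\le i}\lambda_j\eta_j\Big),\qquad U_i=e^{\lambda_i\eta_i}-1,\qquad m_i=\max_{0\le j\le i}EW_j,\qquad q_i=E(W_{i-1}|\eta_i|).
$$

It is enough to prove $EW_n\le n$, since Markov's inequality then finishes the proof as in Lemma 2.

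We have $|U_i|\le2|\lambda_i||\eta_i|$, $EU_i\le v\lambda_i^2$ and $W_{i-1}=1+\sum_{j<i}W_{j-1}U_j$. If $\zeta$ is a function of $e_i$ with $|\zeta|\le M$, applying (9) to each term of the last sum gives

$$
|\operatorname{cov}(W_{i-1},\zeta)|\le4M\sum_{j<i}\varphi_{i-j}|\lambda_j|\,q_j. \tag{10}
$$

The choice $\zeta=|\eta_i|$ yields $q_i\le vm_{i-1}+\frac12\max_{j<i}q_j$, where an empty maximum is $0$. By induction, $q_i\le2vm_{i-1}$. The choice $\zeta=U_i$ now yields

$$
EW_i=(1+EU_i)EW_{i-1}+\operatorname{cov}(W_{i-1},U_i)\le m_{i-1}\Big(1+v\lambda_i^2+16v\sum_{j<i}\varphi_{i-j}|\lambda_i\lambda_j|\Big).
$$

The last factor is at least 1, so the same bound holds for $m_i$. By the Cauchy–Schwarz inequality, $\sum_{i>l}|\lambda_i\lambda_{i-l}|\le t^2$ for each $l$. Consequently

$$
EW_n\le m_n\le\exp(16\Phi vt^2)=n^{1/(4\Phi)}\le n. \qquad\square
$$
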